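\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\g}[1]{\mathbf{#1}}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\aff}{\mathcal A}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HR}{H\"usler--Reiss}

\title{The cost of strong dependence in graph structure learning for stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many increments of a $d$-dimensional Ising--\HR{} process are needed to recover its conditional independence graph. For bounded degree, bounded variogram on the edges, and unknown stable margins with parameters in a compact set, the minimax sample size has exact order $\vartheta^{\bar\alpha/2}\kappa^{-2}\log d$. Here $\kappa\le1/8$ is the smallest admissible normalized edge strength, $\bar\alpha<2$ is the largest admissible stability index, and $\vartheta\ge5$ bounds the diagonal of the precision matrix. The first factor has no counterpart in Gaussian graphical models: strong dependence between jump sizes hides the graph. It is already present for trees with symmetric orthant weights, and it disappears when the Ising parameters of all edges are bounded away from zero and infinity. We also show that an Ising edge that is absent from the precision matrix can require a number of increments exponential in $d$.
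\end{abstract}

\section{Introduction}

The L\'evy measure of a pure jump L\'evy process $\g L$ in $\R^d$ describes how its components jump together. It also determines the conditional independence relations between their sample paths, and hence a graph $G$ on $V=\{1,\dots,d\}$ (Engelke, Ivanovs and Th{\o}stesen, 2024). Observations on a time grid do not show individual jumps. For stable margins each increment is a sum of infinitely many of them, and it is not clear how much information about $G$ survives this summation.

Br\"uck, Engelke and Volgushev (2026), henceforth BEV, propose Ising--\HR{} (IHR) processes as a counterpart of Gaussian graphical models in this setting. The logarithmic jump sizes follow a Gaussian model with precision matrix $\Theta$ and variogram $\Gamma$, and the signs of the jumps follow an Ising model with parameters $\Psi$. Building on Engelke, Lalancette and Volgushev (2021), BEV recover $G$ consistently for fixed $d$ under an incoherence condition. Their error bound for $\Gamma$ is at best of order $n^{-\zeta/(1+2\zeta)}$, where $n$ is the number of increments and $\zeta<1$. For trees, consistency goes back to Engelke et al.\ (2024). We are not aware of lower bounds for either problem.

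For Gaussian graphical models the optimal sample size is known. If the degree is bounded and the partial correlations on the edges are at least $\kappa$ in absolute value, then order $\kappa^{-2}\log d$ observations are necessary (Wang, Wainwright and Ramchandran, 2010) and sufficient (Misra, Vuffray and Lokhov, 2020). Neither the scale nor the condition number of the precision matrix plays a role.

We show that the guarantees of BEV can be brought to the Gaussian order in $\kappa$ and $d$, but that no method can be free of the scale of $\Theta$. Suppose that the degree and the variogram on the edges are bounded, that the marginal parameters range over a compact set with largest stability index $\bar\alpha$, and that $\Theta_{ii}\le\vartheta$ for all $i$. For $d\ge3$, $\kappa\le1/8$ and $\vartheta\ge5$, the minimax sample size is
\begin{equation}\label{main}
n^\star\asymp\frac{\vartheta^{\bar\alpha/2}\log d}{\kappa^2}.
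\end{equation}
The lower bound holds with known margins, and it has a further factor $(2-\bar\alpha)^{-1}$ as $\bar\alpha\uparrow2$. The upper bound allows unknown margins with different indices and needs no incoherence condition.

The exponent has a simple interpretation. The graph is encoded in relative fluctuations of the jump sizes, which can be as small as $\vartheta^{-1/2}$. The other jumps in the same time interval add noise of order one, and with independent signs this noise does not cancel between components. Only jumps larger than $\vartheta^{1/2}$ are then informative, and they occur at a rate of order $\vartheta^{-\alpha/2}$.

The main difficulty in the lower bound is that the small jumps are infinite in number and their law changes with the graph, so that a comparison of the underlying Poisson processes gives nothing. We reveal the paths of some components and a path-dependent number of large jumps, and use the signs of the remaining jumps to integrate by parts. For the upper bound, the difficulty is that preliminary estimates of the margins can have errors much larger than $\vartheta^{-1/2}$. We prove a stability inequality that tolerates such errors.

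Two further results concern the Ising parameters. BEV observe in simulations that their estimator performs better under asymmetric weights. We prove a separation that applies to all estimators: if $|\psi_{ij}|$ is bounded away from zero and infinity on the edges, then order $\log d$ increments suffice in the above class, whatever $\kappa$ and $\vartheta$ are. Finally, BEV assume that $\psi_{ij}=0$ whenever $\Theta_{ij}=0$. Without this assumption, telling a path from a cycle can take exponentially many increments.

\section{Background}

Orthants are identified with sign vectors $\g o\in\{-1,1\}^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The Hellinger affinity is $\aff(P,Q)=\int\sqrt{\mathrm dP\rmd Q}$. It is multiplicative over products and does not decrease when the same map is applied to both laws. Positive constants $c,C$ may change from line to line. The data are the increments $\g D_t=\g L(t)-\g L(t-1)$, $t=1,\dots,n$; another grid width only changes the marginal parameters.

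\subsection{Ising--\HR{} processes}

Let $\Theta$ be positive semidefinite with kernel spanned by $\g 1$. For $m\in V$, let $\g W$ be centered Gaussian with $W_m=0$ and covariance $\Sigma^{(m)}=(\Theta_{\setminus m,\setminus m})^{-1}$ on the other coordinates. The variogram is $\Gamma_{ij}=\operatorname{Var}(W_i-W_j)$. Take weights $\gamma_{\g o}\ge0$ whose sum over $\{o_i=a\}$ is one for all $i$ and $a=\pm1$, and marginal parameters $\beta_i=(\alpha_i,c_i^+,c_i^-,\tau_i)$. The L\'evy measure $\Lambda$ of a \HR{} L\'evy process is the image of $\gamma\otimes t^{-2}\mathrm dt\otimes\operatorname{law}(\g W)$, $t>0$, under
\begin{equation}\label{rep}
x_i=o_i\big\{c_i^{o_i}\,t\,\exp(W_i-\Gamma_{im}/2)\big\}^{1/\alpha_i},\qquad i\in V.
\end{equation}
Neither $\Gamma$ nor $\Lambda$ depends on $m$; see Engelke and Hitz (2020) and BEV (Appendix A). We parametrize the drift by
\[
\log\e\, e^{\mathrm i\g z\cdot\g L(1)}=\mathrm i\g z\cdot\boldsymbol\tau+\int\big(e^{\mathrm i\g z\cdot\g x}-1-\mathrm i\g z\cdot\sin\g x\big)\Lambda(\mathrm d\g x),
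\]
with the sine taken componentwise, so that $\beta_i$ determines the law of $L_i$. For $I\subset V$, the process $\g L_I$ is of the same type. Its weights $\gamma^I$ are obtained by summation, and its precision matrix $\Theta^I$ is the Schur complement of $\Theta$ onto $I$.

An IHR process has weights $\gamma_{\g o}\propto\exp(\sum_{i<j}\psi_{ij}o_io_j)$. By BEV (Theorem 3.1), $(i,j)$ is an edge of its conditional independence graph $G$ if and only if $\Theta_{ij}\ne0$ or $\psi_{ij}\ne0$.

\subsection{Two inequalities}

If three independent real random variables have densities of finite total variation $b_1,b_2,b_3$, then the density $p$ of their sum satisfies
\begin{equation}\label{bcg}
\int (p')^2/p\le(b_1b_2+b_1b_3+b_2b_3)/2;
\end{equation}
see Bobkov, Chistyakov and G\"otze (2014, Proposition 4.1 in the arXiv version).

Let $\mathcal R$ be a class of sets of VC dimension $\mathcal V$ whose union has $P$-probability at most $p$, and let $P_n$ be the empirical measure. For $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,
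\begin{equation}\label{vc}
\sup_{R\in\mathcal R}|P_n(R)-P(R)|\le C\big(\sqrt{p\mathcal V\lambda/n}+\lambda/n\big),
\end{equation}
where $C$ is universal (Goix, Sabourin and Cl\'emen\c con, 2015, Theorem 1).

\section{Lower bounds for graph recovery}

\subsection{Strong dependence}

Fix an integer $s\ge4$, a number $M\ge2$, and $0<\underline\alpha\le\bar\alpha<2$.

\begin{defn}\label{class}
The class $\mathcal C(d,\kappa,\vartheta)$ consists of the $d$-dimensional IHR processes such that
\begin{enumerate}
\item[(i)] $\beta_i\in\mathcal B:=[\underline\alpha,\bar\alpha]\times[1/M,M]^2\times[-M,M]$ for all $i$;
\item[(ii)] $G$ has degree at most $s$, and every edge satisfies $\Gamma_{ij}\le M$ and $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$;
\item[(iii)] $\Theta_{ii}\le\vartheta$ for all $i$.
\end{enumerate}
We let $n^\star(d,\kappa,\vartheta)$ be the smallest $n$ for which some estimator satisfies $P(\widehat G\ne G)\le1/5$ on the whole class.
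\end{defn}

The number $1/\Theta_{ii}$ is the conditional variance of $W_i$ given the other coordinates. Large values of $\vartheta$ thus allow the size of a jump to be almost determined by its sizes in neighboring components.

\begin{thm}\label{lower}
Let $\alpha\in[\underline\alpha,2)$, $d\ge3$, $0<\kappa\le1/8$ and $\vartheta\ge5$. There is a finite family of IHR processes with $\Psi=0$ and all $\beta_i=(\alpha,1,1,0)$, satisfying (ii) and (iii) with $s=4$ and $M=2$, on which every estimator has $\max P(\widehat G\ne G)>1/5$ whenever
\[
n\le c\,\frac{\vartheta^{\alpha/2}\log d}{(2-\alpha)\kappa^2}.
\]
The constant $c>0$ depends only on $\underline\alpha$. For $\kappa=1/8$, all graphs in the family can be taken to be trees.
\end{thm}

In particular, no finite sample size suffices uniformly if (iii) is dropped, even for three nodes.

The proof attaches pairs of leaves to a path and conditions on the jumps along the path. This leads to the following experiment. Let $J=(J_k)$ be the points of a Poisson process on $(0,\infty)$ with intensity $(2-\alpha)x^{-1-\alpha}\mathrm dx$. Independently, take independent uniform signs $B_{ik}$ and independent pairs $(Z_{1k},Z_{2k})$ of standard normal variables with correlation $r$. For $0<v_1,v_2\le v\le1$, denote by $Q_r^J$ the conditional law given $J$ of
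\begin{equation}\label{leaves}
\Big(\sum_kX_{1k},\sum_kX_{2k}\Big),\qquad X_{ik}=B_{ik}J_k\exp\big(\sqrt{v_i}\,Z_{ik}/\alpha\big).
\end{equation}

\begin{prop}\label{affinity}
There is a constant $C=C(\underline\alpha)$ such that, for $\alpha\in[\underline\alpha,2)$ and $0<r\le3/4$,
\[
\e\big[-\log\aff(Q_0^J,Q_r^J)\big]\le C r^2(2-\alpha)v^{\alpha/2}.
\]
\end{prop}

The logarithm inside the expectation is what yields the factor $\log d$, since different nodes of the path may have almost the same jump sizes. The proofs for this section are in Appendix \ref{appA}.

\subsection{Ising edges outside the precision matrix}

Condition (ii) implies that $\psi_{ij}=0$ whenever $\Theta_{ij}=0$. Otherwise an Ising edge may join nodes that are far apart in the variogram, even if $\Theta$ and $\Psi$ have bounded entries.

\begin{thm}\label{hidden}
Fix $\alpha\in(0,2)$ and $\psi\ne0$. For $d\ge3$, let $\Theta$ be the Laplacian of the path $1,\dots,d$ with unit weights, and let all $\beta_i=(\alpha,1,1,0)$. Let $P_0$ be the law of $\g L(1)$ for $\Psi=0$, and $P_1$ its law when the only nonzero Ising parameter is $\psi_{1d}=\psi$. Then
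\[
\|P_0-P_1\|_{\mathrm{TV}}\le C(\alpha,\psi)\,e^{-d/16}.
\]
The two graphs are a path and a cycle. An estimator that is correct with probability $4/5$ under both needs $n\ge c(\alpha,\psi)e^{d/16}$.
\end{thm}

\section{Estimation at the optimal rate}

In this section and in Appendix \ref{appB}, which contains its proofs, we assume $\vartheta\ge1$. Constants depend only on $s,M,\underline\alpha$ and $\bar\alpha$.

\subsection{Estimation of low-dimensional margins}

Let $2\le q\le2s+1$. Denote by $\Xi$ the set of parameters $\xi=(\beta,\gamma,\Sigma)$ of $q$-dimensional \HR{} L\'evy processes with $\beta\in\mathcal B^q$, arbitrary weights, and $\Sigma=\Sigma^{(1)}$ satisfying
\[
\max_j\Sigma_{jj}\le2M,\qquad\Sigma\succeq(q\vartheta)^{-1}\Id.
\]
Write $P_\xi$ for the law of an increment and $\rho_j=\Theta_{1j}/\sqrt{\Theta_{11}\Theta_{jj}}$, where $\Theta$ is the $q\times q$ precision matrix. We use the loss
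\[
\ell(\xi,\xi')=\max_{j\ge2}|\rho_j-\rho_j'|+\|\Sigma-\Sigma'\|+\max_{\g o}|\gamma_{\g o}-\gamma'_{\g o}|.
\]
Consider the sets $\{\g x\in\g o:(\log|x_j|)_j\in H\}$, where $H$ is an intersection of at most $2q$ closed half-spaces. Let $\mathcal R(x)$ consist of those that lie in $\{|x_1|\ge x\}$. Its VC dimension is bounded in terms of $q$.

\begin{prop}\label{stability}
There are constants $K,C$ with the following property. Let $T=(K\sqrt\vartheta)^{\bar\alpha}$. If $\xi,\xi'\in\Xi$ and $\|\beta-\beta'\|_\infty\le\delta\le T^{-1/2}$, then
\[
\ell(\xi,\xi')\le CT\sup_{R\in\mathcal R(T^{1/\alpha_1})}|P_\xi(R)-P_{\xi'}(R)|+C\delta\sqrt T.
\]
\end{prop}

The inequality compares exact laws, so it has no bias term and the threshold need not grow with $n$. It suggests a minimum distance estimator in the spirit of Yatracos (1985). Let $\tilde\beta$ be the preliminary estimator from Lemma \ref{pilot}, with first entry $\tilde\alpha_1$. Let $\hat\xi$ minimize over $\xi'\in\Xi$, up to $1/n$,
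\begin{equation}\label{crit}
T\sup_{R\in\mathcal R(T^{1/\tilde\alpha_1}/2)}|P_n(R)-P_{\xi'}(R)|+\sqrt T\,\|\beta'-\tilde\beta\|_\infty .
\end{equation}

\begin{cor}\label{local}
For all $\xi\in\Xi$ and $\lambda\ge1$, with probability at least $1-Ce^{-\lambda}$,
\[
\ell(\xi,\hat\xi)\le C\sqrt{\vartheta^{\bar\alpha/2}\lambda/n}.
\]
\end{cor}

For $q=2$ this estimates a variogram entry at rate $n^{-1/2}$, given a priori bounds on the parameters.

\subsection{Estimation of the graph structure}

We combine these estimators with a variant of the neighborhood test of Misra et al.\ (2020); related tests for discrete models appear in Bresler, Mossel and Sly (2013).

\begin{thm}\label{upper}
Let $d\ge3$ and $\kappa,p\in(0,1)$. There is an estimator, depending on the constants that define the class, such that $P(\widehat G\ne G)\le p$ on $\mathcal C(d,\kappa,\vartheta)$ whenever
\[
n\ge C\vartheta^{\bar\alpha/2}\kappa^{-2}\log(d/p).
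\]
\end{thm}

Together with Theorem \ref{lower} for $\alpha=\bar\alpha$, this proves \eqref{main}.

\begin{cor}
For $d\ge3$, $0<\kappa\le1/8$ and $\vartheta\ge5$,
\[
c\,\vartheta^{\bar\alpha/2}\kappa^{-2}\log d\le n^\star(d,\kappa,\vartheta)\le C\,\vartheta^{\bar\alpha/2}\kappa^{-2}\log d.
\]
\end{cor}

\subsection{The effect of Ising asymmetry}

\begin{thm}\label{asym}
Consider IHR processes with $d\ge3$, all $\beta_i\in\mathcal B$ and degree at most $s$, such that every edge satisfies $\Gamma_{ij}\le M$ and $1/M\le|\psi_{ij}|\le M$. For $p\in(0,1)$, there is an estimator with $P(\widehat G\ne G)\le p$ on this class whenever $n\ge C\log(d/p)$.
\end{thm}

The trees in Theorem \ref{lower} need order $\vartheta^{\alpha/2}\log d$ increments when $\Psi=0$. With the same precision matrices and $\psi_{ij}=1$ on their edges, order $\log d$ is enough.

\section{Conclusion}

On the class of Definition \ref{class}, learning the graph of an IHR process costs a factor $\vartheta^{\bar\alpha/2}$ more than learning a Gaussian graph, and this factor is exact. Our estimator serves to establish this. Unlike the rank-based procedure of BEV, it fits the margins and searches over up to $d^{2s+1}$ subsets, and we do not propose it for large data sets. We have not determined the optimal dependence on $s$ and $M$. Nor do we claim that the factor $(2-\alpha)^{-1}$ in Theorem \ref{lower} or the constant $1/16$ in Theorem \ref{hidden} is sharp.

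\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2014). Fisher information and the central limit theorem. \emph{Probab. Theory Related Fields} 159. arXiv:1204.6650.

Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM J. Comput.} 42.

Br\"uck, F., Engelke, S. and Volgushev, S. (2026). Graph structure learning for stable processes. arXiv:2601.06264.

Engelke, S. and Hitz, A. S. (2020). Graphical models for extremes. \emph{J. R. Stat. Soc. Ser. B} 82.

Engelke, S., Ivanovs, J. and Th{\o}stesen, J. D. (2024). L\'evy graphical models. arXiv:2410.19952.

Engelke, S., Lalancette, M. and Volgushev, S. (2021). Learning extremal graphical structures in high dimensions. arXiv:2111.00840.

Goix, N., Sabourin, A. and Cl\'emen\c con, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study. \emph{Proc. COLT}. arXiv:1505.06298.

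Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. \emph{Proc. COLT}. arXiv:1703.04886.

Press, S. J. (1972). Estimation in univariate and multivariate stable distributions. \emph{J. Amer. Statist. Assoc.} 67.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Trans. Inform. Theory} 4.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{Proc. IEEE ISIT}.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.

\endgroup

\appendix

\section{Proofs of the lower bounds}\label{appA}

Throughout this appendix, $\epsilon=2-\alpha$ and $J$ is the Poisson process in \eqref{leaves}.

\subsection{Smoothing by random signs}

\begin{lem}\label{smooth}
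Attach to the points $J_k$ independent copies $Y_k$ of a variable $Y\ge0$ with finite moments and $P(1/2\le Y\le1)\ge\pi_0>0$, and independent uniform signs $B_k$. Let $0<R\le\infty$. Given $(J_k,Y_k)_k$, the sum $\sum_{J_k\le R}B_kJ_kY_k$ almost surely has a density, whose total variation $b$ satisfies
\[
\e\, b^{2m}\le C\max(1,R^{-\epsilon m}),\qquad m\in\mathbb N.
\]
The constant depends only on $m,\underline\alpha,\pi_0$ and an upper bound for $\e Y^{2m}$.
\end{lem}

\begin{proof}
Convolution does not increase the total variation of a density, so we may assume $R\le1$. Put
\[
\sigma^2=\sum_{J_k\le R}J_k^2Y_k^2,\qquad\phi(u)=\prod_{J_k\le R}\cos(uJ_kY_k),\qquad D=\int u^2|\phi(u)|\rmd u .
\]
The $j$th cumulant of $\sigma^2$ is $\epsilon(2j-\alpha)^{-1}R^{2j-\alpha}\e Y^{2j}\le R^{j\epsilon}\e Y^{2j}$. Hence $\e\sigma^{2m}\le CR^{m\epsilon}$. The exponential formula for Poisson processes gives, with $w=R^{\epsilon/2}u$,
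\[
\e\phi(u)^{2m}\le\e\phi(u)^2=\exp\Big\{-\int_0^R\e\sin^2(uxY)\frac{\epsilon\rmd x}{x^{1+\alpha}}\Big\}
\le e^{-cu^2\min(R,1/|u|)^\epsilon}\le e^{-c\min(w^2,|w|^\alpha)}.
\]
By Minkowski's inequality, $(\e D^{2m})^{1/(2m)}\le CR^{-3\epsilon/2}$. In particular $D<\infty$ almost surely, and there is a $C^2$ density $p$. By Cauchy--Schwarz it remains to prove $b^2\le2\sigma D$.

Let $g(u)=u\phi(u)$, so that $\int g^2\le D$. Since $|\phi''|\le\sigma^2$ and $\phi'(0)=0$, we have $|g''(u)|\le3\sigma^2|u|$. Thus $\int_{-U}^U(g')^2\le(g^2)'(U)+3\sigma^2D$. As $g^2$ is integrable, $\liminf_{U\to\infty}(g^2)'(U)\le0$, and so $\int(g')^2\le3\sigma^2D$. Cauchy--Schwarz and Plancherel's identity yield
\[
b^2\le\int\frac{\mathrm dx}{\sigma^2+x^2}\int(\sigma^2+x^2)p'(x)^2\rmd x\le\frac\pi\sigma\cdot\frac{4\sigma^2D}{2\pi}=2\sigma D.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{affinity}}

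\emph{Step 1: jumps below a fixed level.} For $0<R<\infty$, let $\g X$ be the vector \eqref{leaves} with the sums restricted to $J_k\le R$. Let $Q_t^{J,R}$ be its law given $J$ when the correlation is $t\in[0,r]$, and write $\e_t$ for the corresponding conditional expectation. For bounded smooth $f$ with bounded derivatives, Gaussian interpolation (Price, 1958) gives
\begin{equation}\label{price}
\partial_t\,\e_tf(\g X)=\frac{\sqrt{v_1v_2}}{\alpha^2}\,\e_t\Big[\partial_1\partial_2f(\g X)\sum_{J_k\le R}X_{1k}X_{2k}\Big].
\end{equation}
The integrated identity passes from finite to infinite sums by dominated convergence, because $\sum_{J_k\le R}J_k^2<\infty$.

Give each point an independent uniform color in $\{0,1,2,3\}$. Let $U$ and $U_2$ be the sums of $X_{1k}X_{2k}$ and of $X_{1k}^2X_{2k}^2$ over the points $J_k\le R$ of color $0$. Since the colors are independent of the summands, the sum in \eqref{price} may be replaced by $4U$.

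Let $X_i^+$ be the contribution of colors $1,2,3$ to $X_i$. Given $J$, the colors and all $Z_{ik}$, the variables $X_1^+,X_2^+$ are independent of each other and of the signs of color $0$. Let $p_i$ be their conditional densities and $I_i=\int(p_i')^2/p_i$. Apply Lemma \ref{smooth} to each of the three colors, with $Y$ equal to $\exp(\sqrt{v_i}Z_{ik}/\alpha)$ times the indicator of that color. Then \eqref{bcg} gives
\begin{equation}\label{fisher}
(\e I_i^8)^{1/8}\le C\max(1,R^{-\epsilon}).
\end{equation}
We integrate by parts in $X_1^+$ and $X_2^+$, as is customary for score representations in Malliavin calculus, and obtain
\[
\partial_t\,\e_tf(\g X)=\e_t[f(\g X)\Upsilon],\qquad
\Upsilon=\frac{4\sqrt{v_1v_2}}{\alpha^2}\,U\,\frac{p_1'}{p_1}(X_1^+)\,\frac{p_2'}{p_2}(X_2^+).
\]
Averaging over the signs shows $\e_t\Upsilon^2\le Cv^2\e_t[U_2I_1I_2]$. Define the function of $J$
\[
H(R)=\frac1r\int_0^r\e_t\Upsilon^2\rmd t .
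\]
For a Gaussian kernel $\varphi_h$, set $q_t(\g y)=\e_t\varphi_h(\g y-\g X)$. Cauchy--Schwarz gives $(\partial_tq_t)^2\le q_t\,\e_t[\varphi_h(\g y-\g X)\Upsilon^2]$. Hence $\int(\partial_t\sqrt{q_t})^2\le\e_t\Upsilon^2/4$, and $\int(\sqrt{q_r}-\sqrt{q_0})^2\le r^2H(R)/4$. Let the bandwidth $h$ tend to zero. Weak lower semicontinuity of the Hellinger distance implies
\begin{equation}\label{hell}
1-\aff(Q_0^{J,R},Q_r^{J,R})\le r^2H(R).
\end{equation}

\emph{Step 2: moments.} Put $\mu=\epsilon R^{-\alpha}$. Unconditionally, points of different colors form independent Poisson processes, so $U_2$ is independent of $(I_1,I_2)$. Its $j$th cumulant is at most $CR^{4j}\mu$ for $j\le4$. By Jensen's inequality and \eqref{fisher}, for $m\in\{1,4\}$,
\[
\e H(R)^m\le C\big\{v^2R^4\max(1,R^{-2\epsilon})\big\}^m(\mu+\mu^m).
\]
Take $R_j=2^{-j}v^{-1/2}$ for $j\ge0$, and write $H_j=H(R_j)$. The corresponding values of $\mu$ are $\mu_j=2^{j\alpha}\mu_0$, with $\mu_0=\epsilon v^{\alpha/2}\le2$. If $R_j\ge1$, then $\mu_j\le2$ and $v^2R_j^4=2^{-4j}$. If $R_j<1$, use $4-2\epsilon=2\alpha$, $\mu_j+\mu_j^m\le C\mu_jR_j^{-\alpha m}$ and $v^2R_j^\alpha\le2^{-j\alpha}$. In both cases $\e H_j^m\le C\mu_j2^{-j\alpha m}$. Therefore
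\begin{equation}\label{moments}
\e H_0\le C\mu_0,\qquad P(H_j>1)\le C\mu_02^{-3j\alpha}.
\end{equation}

\emph{Step 3: choice of the level.} Let $j^*$ be the first $j$ with $H_j\le1$. It is a function of $J$, and is almost surely finite by \eqref{moments}. Let $N_j$ count the points above $R_j$. This is a Poisson variable with mean $\mu_j/\alpha$, so $\e N_0\le C\mu_0$ and $\e N_{j+1}^2\le C\mu_02^{2j\alpha}$.

Reveal the signs and Gaussian variables of the $N_{j^*}$ largest points. The two laws of each Gaussian pair have affinity $(1-r^2)^{1/4}(1-r^2/4)^{-1/2}\ge e^{-r^2}$. Together with \eqref{hell} and $r^2H_{j^*}\le9/16$, this gives
\[
-\log\aff(Q_0^J,Q_r^J)\le r^2N_{j^*}+Cr^2H_{j^*}.
\]
By definition $H_{j^*}\le H_0$. Finally, Cauchy--Schwarz and \eqref{moments} yield
\[
\e N_{j^*}\le\e N_0+\sum_{j\ge0}\e\big[N_{j+1}\mathbf 1_{\{H_j>1\}}\big]\le C\mu_0\Big(1+\sum_{j\ge0}2^{-j\alpha/2}\Big)\le C\mu_0 .
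\]
This proves the proposition.\qed

\subsection{Proof of Theorem \ref{lower}}

\emph{Construction.} Let $v=5/\vartheta$ and $m=\lfloor d/3\rfloor$. Arrange $d-2m$ nodes $h_1,h_2,\dots$ in a path, along which $\g W$ has independent $N(0,v)$ increments. For $l\le m$, attach two further nodes $a_l,b_l$ to $h_l$. Given $\omega\in\{0,1\}^m$, let the pairs
\[
(W_{a_l}-W_{h_l},\,W_{b_l}-W_{h_l})
\]
be independent of each other and of the path, with variances $v_1,v_2$ and correlation $r\omega_l$.

In general take $v_1=v_2=v$ and $r=\kappa$. Then $\Theta$ is a weighted graph Laplacian. If $\omega_l=1$, the edges $h_la_l$ and $h_lb_l$ have weight $1/\{v(1+r)\}$, and there is an edge $a_lb_l$ of weight $r/\{v(1-r^2)\}$. All other edges have weight $1/v$. The edges $a_lb_l$ have normalized strength exactly $\kappa$. Since $\Theta_{ii}\le4/v$, the others have normalized strength at least $1/8$.

For trees take $v_1=v/2$, $v_2=v$ and $r=1/\sqrt2$. Then $b_l$ is joined to $h_l$ if $\omega_l=0$, and to $a_l$ if $\omega_l=1$. All weights are $1/v$ or $2/v$, and $\Theta_{ii}\le5/v$, so normalized strengths are at least $1/5$.

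In both constructions the degree is at most $4$, we have $\Gamma_{ij}\le2$ on edges, and different $\omega$ give different graphs. Moreover $r\le6\kappa$, where $\kappa=1/8$ for trees.

\emph{Bayes risk.} Draw $\omega$ uniformly and reveal all jumps of the path components during $[0,n]$. Their law does not depend on $\omega$. Given these jumps and $\omega$, the pairs $(D_{t,a_l},D_{t,b_l})$ are independent over $(t,l)$, by \eqref{rep} anchored at $h_1$. Up to deterministic scaling of the two coordinates, their laws are $Q^{J^{t,l}}_{r\omega_l}$. Here $J^{t,l}$ is a constant multiple of the absolute jumps of $L_{h_l}$ in $(t-1,t]$ and has the law of $J$. Put
\[
A_l=\prod_{t=1}^n\aff\big(Q_0^{J^{t,l}},Q_r^{J^{t,l}}\big),\qquad F=-\frac1m\sum_{l=1}^m\log A_l .
\]
By Proposition \ref{affinity} and the bound on $n$, we have $\e F\le Cc\log d$, with $c$ as in the theorem. The bits are independent under the posterior, and the conditional Bayes error for $\omega_l$ is at least $A_l^2/4$ by Le Cam's inequality. Every estimator therefore recovers $\omega$ with probability at most
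\[
\pi:=\e\prod_{l=1}^m(1-A_l^2/4).
\]
By convexity $\sum_lA_l^2\ge me^{-2F}$. For $m\ge16$, Markov's inequality for the event $F>(\log m)/4$ gives
\[
\pi\le\frac{4\,\e F}{\log m}+e^{-\sqrt m/4}.
\]
For $m<16$, we have $\pi\le1-\e\max_lA_l^2/4\le1-e^{-2\e F}/4$. In both cases $\pi<4/5$ when $c$ is small enough.\qed

\subsection{Proof of Theorem \ref{hidden}}

Use the same absolute jumps, and the same signs in coordinates $2,\dots,d-1$, for both processes. Call each jump \emph{tied} independently with probability $|\tanh\psi|<1$. An untied jump receives independent uniform signs in coordinates $1$ and $d$, the same for both processes. For a tied jump, give the larger of these two coordinates a uniform sign, again the same for both. Under $P_1$, determine the other sign by $o_1o_d=\operatorname{sgn}\psi$. Under $P_0$, draw it independently. This produces the correct laws.

The two increments differ only in coordinates $1$ and $d$, by amounts $E_1,E_d$. Only tied jumps with $|x_1|<|x_d|$ contribute to $E_1$. By \eqref{rep} with $m=1$, this inequality holds, independently of $|x_1|$, with probability
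\[
\chi=P(W_d>\Gamma_{1d}/2)\le e^{-\Gamma_{1d}/8}=e^{-(d-1)/8}.
\]
Thus $E_1$ is symmetric $\alpha$-stable with scale $C\chi^{1/\alpha}$, and $\e|E_1|^{\alpha/2}=C\chi^{1/2}$. The same holds for $E_d$.

Condition on everything except the signs of the untied jumps in coordinates $1$ and $d$. The untied sums in these coordinates are then independent. By Lemma \ref{smooth} with $R=\infty$ and a rescaling, they have densities of total variation $b_1,b_d$ with $\e b_i^2\le C$. Unconditionally, $b_i$ is independent of $E_i$, as they depend on differently marked Poisson points. Hence
\[
\|P_0-P_1\|_{\mathrm{TV}}\le\sum_{i\in\{1,d\}}\e\min(1,b_i|E_i|)\le\sum_{i\in\{1,d\}}\e b_i^{\alpha/2}\,\e|E_i|^{\alpha/2}\le C\chi^{1/2}.
\]
An estimator as in the theorem requires $3/5\le\|P_0^{\otimes n}-P_1^{\otimes n}\|_{\mathrm{TV}}\le n\|P_0-P_1\|_{\mathrm{TV}}$.\qed

\section{Proofs of the upper bounds}\label{appB}

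We use the standard tail bound
\begin{equation}\label{tail}
P(|L_j(t)|\ge x)\le Cx^{-\alpha_j},\qquad x>0,\quad t\le1,\quad\beta_j\in\mathcal B.
\end{equation}
It follows by removing the jumps larger than $x$ and bounding the second moment of the remainder.

\subsection{Preliminary estimators}

\begin{lem}\label{pilot}
Consider a \HR{} L\'evy process with all $\beta_i\in\mathcal B$.
\begin{enumerate}
\item[(i)] There is an estimator $\tilde\beta_i\in\mathcal B$ such that, for all $\lambda\ge1$, $\|\tilde\beta_i-\beta_i\|_\infty\le C\sqrt{\lambda/n}$ with probability at least $1-Ce^{-\lambda}$.
\item[(ii)] There is a test of $\Gamma_{ij}\le M$ against $\Gamma_{ij}\ge2M$ with error probabilities at most $Ce^{-cn}$.
\item[(iii)] Let $i\in I$, $|I|\le2s+1$ and $\Gamma_{ij}\le2M$ for $j\in I$. For every fixed $\varepsilon>0$, the weights $\gamma^I$ can be estimated within $\varepsilon$ with probability at least $1-C_\varepsilon e^{-c_\varepsilon n}$.
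\end{enumerate}
\end{lem}

\begin{proof}
For (i) we use two values of the characteristic function, following Press (1972). Let $\Phi$ be the characteristic exponent of $L_i$ and drop the index $i$. For $z>0$,
\[
-\operatorname{Re}\Phi(z)=(c^++c^-)k_1(\alpha)z^\alpha,\qquad
\operatorname{Im}\{2\Phi(z)-\Phi(2z)\}=(c^+-c^-)k_2(\alpha)z^\alpha,
\]
where
\[
k_1(\alpha)=\alpha\int_0^\infty\frac{1-\cos x}{x^{1+\alpha}}\rmd x,\qquad
k_2(\alpha)=\alpha(1+\alpha)\int_0^\infty\frac{(1-\cos x)^2}{x^{2+\alpha}}\rmd x
\]
are smooth and positive on $(0,2)$. Fix $z$ so small that $|\Phi(z)|,|\Phi(2z)|\le1$ on $\mathcal B$. Solving successively for $\alpha$, $c^\pm$ and $\tau$ shows that $\beta$ is a Lipschitz function of $(e^{\Phi(z)},e^{\Phi(2z)})$. Choose $\tilde\beta$ to bring this pair closest to its empirical version, and apply Hoeffding's inequality.

For (ii) and (iii), compactify the parameter sets. Allow singular covariance matrices in \eqref{rep}, and in (ii) also allow $\Gamma_{ij}=\infty$, meaning independent components. The characteristic function is continuous in the parameters. For finite $\Gamma$ this is dominated convergence in \eqref{rep}. As $\Gamma_{ij}\to\infty$, the joint exponent minus the two marginal exponents is
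\[
\int(e^{\mathrm iz_ix_i}-1)(e^{\mathrm iz_jx_j}-1)\Lambda(\mathrm d\g x)\longrightarrow0.
\]
Indeed, $x_j\to0$ in measure on $\{|x_i|>a\}$ by \eqref{rep}, and the integral over $\{|x_i|\le a\}$ is uniformly small for small $a$ by Cauchy--Schwarz.

The law determines $\Lambda$, hence $\Gamma$ and, when $\Gamma$ is finite, the weights. The pairs of parameters to be distinguished form a compact set. Therefore finitely many values of the characteristic function separate all such pairs by a fixed amount. A minimum distance fit to these values and Hoeffding's inequality finish the proof.
\end{proof}

\subsection{Proof of Proposition \ref{stability}}

Until the last line, constants do not depend on $K$, and $o(1)$ denotes terms that tend to zero as $K\to\infty$, uniformly in $\vartheta,\xi,\xi'$ and $\delta$. Note that $T\ge K^{\bar\alpha}$ and $\delta\log T=o(1)$. Put $x_0=T^{1/\alpha_1}$ and $y_0=\log x_0$.

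\emph{Step 1: coordinates.} On orthant $\g o$, let $y=\log|x_1|$, $u=y-y_0$ and $z=(\log|x_j|)_{j\ge2}$. By \eqref{rep}, $\Lambda$ has the form
\[
\nu_{\g o}(y)\rmd y\;N(a_{\g o}+bu,S)(\mathrm dz),\qquad\nu_{\g o}(y)=\gamma_{\g o}c_1^{o_1}\alpha_1e^{-\alpha_1y}.
\]
Here $b_j=\alpha_1/\alpha_j$, $S_{jk}=\Sigma_{jk}/(\alpha_j\alpha_k)$, $|a_{\g o}-by_0|\le C$ and $c\vartheta^{-1}\Id\preceq S\preceq C\,\Id$. Primed quantities refer to $\xi'$, with the same $y_0$. Then $|b-b'|\le C\delta$ and $|a_{\g o}-a_{\g o}'|\le C$.

Set $w=S^{-1/2}(z-a_{\g o}-bu)$. Given $u$, its law is $N(0,\Id)$ under $\Lambda$ and $N(\tilde a_{\g o}+\tilde bu,\tilde S)$ under $\Lambda'$, where
\[
\tilde a_{\g o}=S^{-1/2}(a_{\g o}'-a_{\g o}),\qquad\tilde b=S^{-1/2}(b'-b),\qquad\tilde S=S^{-1/2}S'S^{-1/2}.
\]
Define
\[
\Delta_{\g o}=\min\{1,|\tilde a_{\g o}|+|\tilde b|+\|\tilde S-\Id\|\},\qquad
\eta=\max_{\g o}\big(|\gamma_{\g o}-\gamma'_{\g o}|+\gamma_{\g o}\Delta_{\g o}\big)+\delta\sqrt T.
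\]
Since $\Theta\g 1=0$ and $\Theta_{\setminus1,\setminus1}=\Sigma^{-1}$, the number $-\rho_j$ is the cosine of the angle between $S^{-1/2}b$ and $S^{-1/2}e_j$, with $e_j$ a unit vector. Likewise, $-\rho_j'$ is the cosine of the angle between $\tilde S^{-1/2}(S^{-1/2}b+\tilde b)$ and $\tilde S^{-1/2}S^{-1/2}e_j$. As $|S^{-1/2}b|\ge c$, we get $|\rho_j-\rho_j'|\le C\Delta_{\g o}$ for every $\g o$. Also $\|\Sigma-\Sigma'\|\le C(\Delta_{\g o}+\delta)$. Some orthant has $\gamma_{\g o}\ge2^{1-q}$, so
\begin{equation}\label{loss}
\ell(\xi,\xi')\le C\eta .
\end{equation}

\emph{Step 2: a test function.} Consider an orthant with $\gamma_{\g o}>0$. If $\gamma'_{\g o}>0$, then $\mathrm d\Lambda'/\mathrm d\Lambda=\exp\Pi_{\g o}(u,w)$ there, for a polynomial $\Pi_{\g o}$ of degree at most two. Let $\|\Pi_{\g o}\|$ be its largest absolute coefficient, and set $\|\Pi_{\g o}\|=\infty$ if $\gamma'_{\g o}=0$. The terms of $\Pi_{\g o}$ involving $w$, and its constant term, are respectively
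\[
\tfrac12w^\top(\Id-\tilde S^{-1})w+w^\top\tilde S^{-1}(\tilde a_{\g o}+\tilde bu),\qquad
\log\frac{\gamma'_{\g o}}{\gamma_{\g o}}-\tfrac12\log\det\tilde S-\tfrac12\tilde a_{\g o}^\top\tilde S^{-1}\tilde a_{\g o}+O(\delta\log T).
\]
For small $\|\Pi_{\g o}\|$, reading off these coefficients gives
\[
\Delta_{\g o}+(1-\gamma'_{\g o}/\gamma_{\g o})_+\le C\min(1,\|\Pi_{\g o}\|)+C\delta\log T.
\]
Otherwise this bound is trivial, since its left side is at most $2$. Both weight vectors sum to $2$, so $\max_{\g o}|\gamma_{\g o}-\gamma'_{\g o}|\le\sum_{\g o}(\gamma_{\g o}-\gamma'_{\g o})_+$. Hence some orthant $\g o^*$ of positive weight satisfies
\[
\eta\le C\gamma_{\g o^*}\min(1,\|\Pi\|)+C\delta\sqrt T,\qquad\Pi=\Pi_{\g o^*}.
\]
If $\Pi=0$, the proposition follows from \eqref{loss}.

Otherwise fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(0,1)^q$. Put $g=\chi\Pi/\|\Pi\|$, or $g=-\chi$ if $\gamma'_{\g o^*}=0$. Let $f(\g x)=g(u,w)$ on $\g o^*$ and $f=0$ elsewhere. On the unit cube the density of $\Lambda$ in $(u,w)$ is at least $c\gamma_{\g o^*}/T$. Using $t(e^t-1)\ge c\min(t^2,|t|)$ and $\int\chi\Pi^2\ge c\|\Pi\|^2$, we obtain
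\begin{equation}\label{signal}
T\int f\rmd(\Lambda'-\Lambda)\ge c\gamma_{\g o^*}\min(1,\|\Pi\|)\ge c\eta-C\delta\sqrt T.
\end{equation}

The function $g$ is the integral of the indicators of the boxes $[\g 0,\g t]$, $\g t\in[0,1]^q$, against the bounded density $(-1)^q\partial_1\cdots\partial_qg(\g t)$. These boxes correspond to sets in $\mathcal R(x_0)$. Thus
\begin{equation}\label{boxes}
|P_{\xi'}f-P_\xi f|\le C\sup_{R\in\mathcal R(x_0)}|P_{\xi'}(R)-P_\xi(R)|.
\end{equation}
On the support of $f$ we have $|x_1|\ge x_0$ and $|x_j|\ge cT^{1/\alpha_j}\ge cK\sqrt\vartheta$ for all $j$. The affine map $(y,z)\mapsto(u,w)$ has Lipschitz constant at most $C\sqrt\vartheta$. The chain rule therefore gives
\begin{equation}\label{fder}
|f|\le C,\qquad|\nabla f|+\|\nabla^2f\|\le C/K.
\end{equation}

\emph{Step 3: from jumps to increments.} We claim that
\begin{equation}\label{claim}
\Big|P_{\xi'}f-P_\xi f-\int f\rmd(\Lambda'-\Lambda)\Big|\le o(1)\,\eta/T.
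\end{equation}
Let $\g X^t=\g L(1-t)+\g L'(t)$ for independent processes with parameters $\xi,\xi'$. Put
\[
F_t(\g x)=\e f(\g X^t+\g x),\qquad H_t(\g x)=F_t(\g x)-F_t(\g 0)-\nabla F_t(\g 0)\cdot\sin\g x.
\]
The characteristic exponent of $\g X^t$ is affine in $t$, and $f\in C_c^\infty$. Fourier inversion gives
\begin{equation}\label{interp}
P_{\xi'}f-P_\xi f=\int_0^1\Big\{(\boldsymbol\tau'-\boldsymbol\tau)\cdot\nabla F_t(\g 0)+\int H_t\rmd(\Lambda'-\Lambda)\Big\}\rmd t.
\end{equation}
The following bounds are uniform in $t$, which we omit. By \eqref{tail} and $\delta\log T\le C$, we have $P(|X_1^t|\ge x_0/2)\le C/T$. On $\{|x_1|\le x_0/2\}$, \eqref{fder} thus implies $|F|\le C/T$ and $|\nabla F|+\|\nabla^2F\|\le C/(KT)$. Taylor's formula gives, on the same set,
\begin{equation}\label{Hbound}
|H(\g x)|\le\frac CT\min\Big(1,\frac{|\g x|^2}K\Big),\qquad|x_j\partial_jH(\g x)|\le\frac{C|\g x|^2}{KT}.
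\end{equation}
In particular, the drift term in \eqref{interp} is at most $C\delta/(KT)=o(1)\eta/T$. With $\bar\nu(y)=e^{-\alpha_1y+\delta|y|}$, we also have
\begin{equation}\label{nu}
\nu_{\g o}\le C\gamma_{\g o}\bar\nu,\qquad|\nu'_{\g o}-\nu_{\g o}|\le C\{|\gamma_{\g o}-\gamma'_{\g o}|+\delta(1+|y|)\}\bar\nu .
\end{equation}

\emph{Step 4: large jumps.} The conditional Gaussian laws of $z$ under $\Lambda$ and $\Lambda'$ have total variation distance at most $C\Delta_{\g o}(1+|u|)$. This follows from Pinsker's inequality for small $\Delta_{\g o}$ and is trivial otherwise. Integrating over $u>-\log2$ with \eqref{nu} gives
\[
|\Lambda'-\Lambda|(\{|x_1|>x_0/2\})\le C\eta/T.
\]
By \eqref{fder} and \eqref{tail},
\[
\sup|H-f|\le C\,\e\min(1,|\g X^t|/K)+C/T=o(1).
\]
The region $\{|x_1|>x_0/2\}$ contains the support of $f$. Its contribution to \eqref{interp} is therefore $\int f\rmd(\Lambda'-\Lambda)$, up to $o(1)\eta/T$.

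\emph{Step 5: small jumps.} Fix an orthant and $y\le y_0-\log2$. We change the slope separately from the other parameters, through the laws
\[
N_0=N(a_{\g o}+bu,S),\qquad N_1=N(a_{\g o}+b'u,S),\qquad N_2=N(a'_{\g o}+b'u,S').
\]
Realize them with one standard normal vector $Z$, using the matrix $S^{1/2}$ for $N_0,N_1$ and $S^{1/2}\tilde S^{1/2}$ for $N_2$. The resulting vectors satisfy
\[
|z^{(1)}-z^{(0)}|\le C\delta|u|,\qquad|z^{(2)}-z^{(1)}|\le C\Delta_{\g o}(1+|Z|).
\]
All three means equal $by+O(1+\delta|y|)$. On the segments between these vectors we thus have
\[
|\g x|^2\le Ce^{C|Z|}h(y),\qquad h(y)=e^{C\delta|y|}\sum_{j=1}^qe^{2\alpha_1y/\alpha_j}.
\]
Each of the two differences of laws can be bounded by total variation, using the first inequality in \eqref{Hbound}, or by the coupling, using the second. Taking the smaller bound yields
\begin{align*}
T\Big|\int H\rmd N_2\Big|&\le C\min(1,h/K),\\
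T\Big|\int H\rmd(N_2-N_1)\Big|&\le C\Delta_{\g o}\min(1,h/K),\\
T\Big|\int H\rmd(N_1-N_0)\Big|&\le C(1+|u|)\min(\Delta_{\g o},\delta h).
\end{align*}
Now write
\[
\nu'_{\g o}N_2-\nu_{\g o}N_0=(\nu'_{\g o}-\nu_{\g o})N_2+\nu_{\g o}(N_2-N_1)+\nu_{\g o}(N_1-N_0).
\]
Use \eqref{nu}, $\gamma_{\g o}\Delta_{\g o}\le\eta$, $\delta\le\eta T^{-1/2}$ and $1+|u|\le C(1+|y|)\log T$. The contribution of $\{|x_1|\le x_0/2\}$ to \eqref{interp} is then at most
\begin{equation}\label{small}
\frac{C\eta}T\big\{\Omega(K^{-1})+\Omega(T^{-1/2})\log T\big\},\qquad
\Omega(r)=\int_\R(1+|y|)\min\{1,rh(y)\}\bar\nu(y)\rmd y .
\end{equation}
For large $K$, the number $\delta$ is small. Since $\bar\alpha<2$, we then have $h\bar\nu\le Ce^{-c|y|}$ for $y\le0$. For $y>0$ we have $h\le Ce^{Cy}$ and $\bar\nu\le e^{-cy}$, and we use $\min(1,rh)\le(rh)^\zeta$ with a small constant $\zeta>0$. Thus $\Omega(r)\le Cr^\zeta$ for $r\le1$, and \eqref{small} is $o(1)\eta/T$. This proves \eqref{claim}.

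Choose $K$ so large that the error in \eqref{claim} is absorbed by half of the term $c\eta$ in \eqref{signal}. Then \eqref{boxes} and \eqref{loss} complete the proof.\qed

\subsection{Proof of Corollary \ref{local}}

The loss is bounded on $\Xi$, so we may assume $n\ge C_0T\lambda$ for a large constant $C_0$. By Lemma \ref{pilot}(i), \eqref{vc} and \eqref{tail}, with probability at least $1-Ce^{-\lambda}$,
\[
\|\tilde\beta-\beta\|_\infty\le C\sqrt{\lambda/n},\qquad\sup_{R\in\mathcal R(x_0/4)}|P_n(R)-P_\xi(R)|\le C\sqrt{\lambda/(nT)}.
\]
On this event $T^{1/\tilde\alpha_1}/2\in[x_0/4,x_0]$ if $C_0$ is large. The criterion \eqref{crit} is then at most $C\sqrt{T\lambda/n}$ at $\xi$, and hence also at $\hat\xi$. By the triangle inequality,
\[
\|\hat\beta-\beta\|_\infty\le\delta:=C\sqrt{\lambda/n}\le T^{-1/2},\qquad
T\sup_{R\in\mathcal R(x_0)}|P_{\hat\xi}(R)-P_\xi(R)|\le C\sqrt{T\lambda/n}.
\]
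Proposition \ref{stability} gives the result.\qed

\subsection{Proofs of Theorems \ref{upper} and \ref{asym}}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $N(i)$ be the neighborhood of $i$. Let $V_i$ contain the nodes $j\ne i$ for which the test in Lemma \ref{pilot}(ii) accepts $\Gamma_{ij}\le M$. With probability at least $1-Cd^2e^{-cn}$,
\[
N(i)\subset V_i\subset V_i^*:=\{j\ne i:\Gamma_{ij}\le2M\}\quad\text{for all }i.
\]
For $B\subset V_i^*$ with $1\le|B|\le2s$, the margin on $I=\{i\}\cup B$, with $i$ listed first, has its parameter in $\Xi$. Indeed, $\Sigma^{(i)}_{jj}=\Gamma_{ij}$ and $(\Sigma^{(i)}_{B,B})^{-1}\preceq\Theta_{B,B}\preceq|B|\vartheta\,\Id$. There are at most $d^{2s+1}$ such pairs $(i,B)$. By Corollary \ref{local} and a union bound, with probability at least $1-p$ the inclusions above hold and all the corresponding $\rho_j$ are estimated with error less than $\kappa/2$. We work on this event.

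Put $\widehat N(B)=\{j\in B:|\hat\rho_j|>\kappa/2\}$ and $\widehat N(\emptyset)=\emptyset$. If $B\supset N(i)$, then taking the Schur complement onto $I$ leaves row $i$ of $\Theta$ unchanged and does not increase the diagonal. Hence $|\rho_j|\ge\kappa$ on $N(i)$ and $\rho_j=0$ on $B\setminus N(i)$. Thus $\widehat N(B)=N(i)$.

Accept a set $A\subset V_i$ with $|A|\le s$ if $\widehat N(A\cup A')=A$ for all $A'\subset V_i$ with $|A'|\le s$. The set $N(i)$ is accepted. Taking $A'=N(i)$ shows that no other set is. This recovers every neighborhood.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asym}]
Use the same screening and acceptance rule, with $\rho_j$ replaced by
\[
2^{-|I|}\sum_{\g o\in\{-1,1\}^I}o_io_j\log\gamma^I_{\g o},
\]
and with threshold $1/(2M)$. If $B\supset N(i)$, then $\log\gamma^I_{\g o}$ equals $\sum_{j\in B}\psi_{ij}o_io_j$ plus a function that does not depend on $o_i$. The displayed quantity is then $\psi_{ij}$.

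In the Ising model, each sign takes either value with conditional probability at least $(1+e^{2sM})^{-1}$ given all others. Hence $\gamma^I_{\g o}\ge c$ for $|I|\le2s+1$. By Lemma \ref{pilot}(iii), all displayed quantities can be estimated with error less than $1/(2M)$, outside an event of probability at most $Cd^{2s+1}e^{-cn}$. The argument for Theorem \ref{upper} now applies.
\end{proof}

\end{document}
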